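# On doubly-sublinear interactive proofs for distributions that avoid forbidden triples

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interactive proof of proximity (IPP) for a property of distributions is doubly-sublinear if verifying takes fewer samples than testing and proving takes fewer samples than learning. Goldreich and Rothblum built such IPPs for artificial properties that restrict the support. Herman and Rothblum ruled them out for several natural properties.

We study the properties asserting that the support contains no triple from a given family, where any two triples in the family share at most one point. For every such property and every small constant proximity parameter, we determine the entire trade-off between the sample complexities of the prover and the verifier. The trade-off is given, up to polylogarithmic factors, by extremal parameters of the family.

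Two classical properties turn out to have doubly-sublinear IPPs. For triangle-freeness of distributions over edges, the sample size at which a prover becomes useful is essentially the Ruzsa–Szemerédi number. For sum-freeness over $\mathbb F_2^n$, a domain of size $N$, testing takes $N^{0.612\ldots}$ samples, but a prover with $N^{0.918\ldots}$ samples convinces a verifier with $O(\sqrt N)$ samples. All three exponents are tight. The results concern sample complexity only.

**Contents**

1 Introduction
2 Forbidden sets and their IPPs
3 The basic idea
4 Ramifications

## 1 Introduction

In an *interactive proof of proximity* (IPP) for distributions, as defined by Chiesa and Gur [9], a verifier holds a few samples of an unknown distribution. An untrusted prover tries to convince it that the distribution has some property. Goldreich and Rothblum [14] asked when such a proof can be *doubly-sublinear* (a ds-IPP). This means that the verifier uses fewer samples than any tester, and the honest prover uses fewer samples than any learner.

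They gave artificial examples. In the one behind their main theorem, the support must lie in one of relatively few permitted sets, and the prover identifies such a set. On the negative side, Herman and Rothblum [16] showed for several natural properties that a prover cannot help unless its sample is linear in the domain size. This leaves open what determines the sample size at which a prover starts to help, and how much it then helps.

We answer both questions for a class of properties that restrict the support. The class includes the following two.

***Triangle-freeness*:** The distribution is over the $N=\binom n2$ pairs of $n$ vertices, and its support is a triangle-free graph.

***Sum-freeness*:** The distribution is over the $N=2^n-1$ non-zero vectors of $\mathbb F_2^n$, and its support contains no solution to $x+y=z$.

In both cases, finding a permitted set that holds most of the mass is as hard as learning. Both properties nevertheless have ds-IPPs.

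Let ${\rm RS}(n)$ be the maximum number of triangles in an $n$-vertex graph in which no two triangles share an edge. Let $h=\log_23-\frac23\approx0.918$, so that $2h/3\approx0.612$. For any constant proximity parameter $\epsilon\le0.01$ and a large enough constant $C$, we obtain the following sample complexities, where $m$ is the size of the prover's sample.

| | triangle-freeness | sum-freeness |
|---|---|---|
| learning | $\Theta(n^2)$ | $\Theta(N)$ |
| testing | $n^{4/3-o(1)}$ (cf. [11]) | $N^{2h/3\pm o(1)}$ |
| the threshold $T$ | ${\rm RS}(n)=o(n^2)$ | $N^{h\pm o(1)}$ |
| verifying, for $m\le T/200$ | $n^{4/3-o(1)}$ | $N^{2h/3\pm o(1)}$ |
| verifying, for $CT\log(N/T)\le m\le N/C$ | $\Theta(n)$ | $\Theta(\sqrt N)$ |
| verifying, for $m\ge CN$ | $O(1)$ | $O(1)$ |

The middle range is non-empty because of the $(6,3)$-theorem of Ruzsa and Szemerédi in the first case, and because of the cap-set bound in the second. This dependence is unavoidable. For example, for large $n$, any IPP for triangle-freeness with $n^{1.3}$ verifier samples and $m$ prover samples implies that ${\rm RS}(n)\le200m$.

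Our main result covers every family of forbidden triples in which two triples share at most one point. For constant $\epsilon\le0.01$, it gives the verifier's sample complexity as a function of the prover's, up to polylogarithmic factors in both. We also obtain a ds-IPP for $K_r$-freeness, for every constant $r\ge3$ and every small enough constant $\epsilon$.

Like the definition in [14], our results count samples only. Our provers send one message of $O(N)$ bits, and we do not claim that they run in polynomial time. The lower bounds hold for any amount of interaction.

**Brief credits.** Testing properties of edge distributions was studied by Fei [11], who derived the lower bound for testing triangle-freeness from Ruzsa–Szemerédi graphs. Lemma 7 extends this type of argument to IPPs, in the spirit of [16]. Proof systems for the promise problem of being *far* from another distribution appear in [7, 13], and those of [13] are doubly-sublinear.

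Lemma 4 is a birthday bound of a known kind (cf. [8, 11]). Lemma 6 is a new container lemma, in the sense of [2, 20]. Its use of a partition function is inspired by Campos and Samotij [6]. For graphs, it corresponds to the known bound on the number of maximal independent sets in terms of induced matchings [1]. Fixing a few edges so as to turn triangles into constraints on pairs is a counting technique of Balogh and Petříčková [3]. The combination of products and random sparsification in Section 4.4 is akin to that of Fox and Lovász [12].

**The remaining sections.** Section 2 contains the definitions. Section 3 presents the basic proof system and the lower bound, which together settle triangle-freeness. Section 4 extends them, and ends with the main result and its application to sum-freeness.

## 2 Forbidden sets and their IPPs

Throughout, $\mu$ is a distribution over a set $V$ of $N$ points, and distance means total variation distance. The notation $\widetilde O$ hides powers of $\log N$.

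**Definition 1** (IPPs and their trade-off): *Fix a property $\mathcal D$ and $\epsilon>0$. An $(m,s)$-IPP for $\mathcal D$ consists of an honest prover that gets $m$ sample-points of $\mu$ and a verifier that gets $s$ other sample-points, all independent, such that the following hold.*

1. *If $\mu\in\mathcal D$, then the verifier accepts with probability at least $2/3$ when interacting with the honest prover.*
2. *If $\mu$ is at distance greater than $\epsilon$ from $\mathcal D$, then no prover strategy, even one that depends on $\mu$, is accepted with probability greater than $1/3$.*

*We denote by $s(m)$ the least $s$ for which an $(m,s)$-IPP exists.*

The complexity of testing is $s(0)$. It is at most $m+s(m)$ for every $m$, since a tester can play both roles.

**Definition 2** (the property $\mathcal D_H$): *For a constant $k\ge2$, a* $k$-family *is a non-empty collection $H$ of $k$-subsets of $V$. It is* linear *if any two members share at most one point. We write $H[W]$ for the members that are contained in $W$, and call $W$* free *if there are none. The property $\mathcal D_H$ consists of the distributions whose support is free.*

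Triangle-freeness and sum-freeness are both defined by linear 3-families. Both have free sets of size $\Omega(N)$, namely a complete bipartite graph and the vectors whose first bit is 1. Every distribution on a free set has the property, so learning takes $\Theta(N)$ samples in both cases.

**Definition 3** (loose sets and forests): *A point is* private *in $W$ if it lies in exactly one member of $H[W]$.*

1. *The set $W$ is* $j$-loose *if every member of $H[W]$ has at least $j$ private points. We let $\nu_j$ be the maximum of $|H[W]|$ over all $j$-loose sets.*
2. *For $k=3$, a* star *is a collection of triples that share one point, called the center, and are otherwise disjoint. A* $(D,M)$-forest *is a set $W$ such that $H[W]$ consists of exactly $D$ disjoint stars with $M$ triples each. We let $\sigma(m)$ be the maximum of $(D^2M)^{1/3}$ over all forests with $D\ge m$, and set $\sigma(m)=0$ if there are none.*

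Note that $N\ge\nu_2\ge\dots\ge\nu_k\ge1$. For $k=3$, we have $\sigma(m)\ge\nu_3^{2/3}$ if $m\le\nu_3$, and $\sigma(m)=0$ otherwise.

**Covers and packings.** Let $G$ be a collection of non-empty sets, each of size at most $j$. A *cover* of $G$ is a set that meets all its members, and ${\rm cov}_\mu(G)$ is the least mass of a cover. The distance of $\mu$ from $\mathcal D_H$ is exactly ${\rm cov}_\mu(H)$.

A *packing* assigns weights $\lambda(A)\ge0$ to the members of $G$ so that $\sum_{A\ni v}\lambda(A)\le\mu(v)$ for every $v$. There is always a packing of total weight at least ${\rm cov}_\mu(G)/j$ in which at most $|{\rm supp}(\mu)|$ weights are positive. To find it, scan the members and give each the largest weight still allowed. Every positive weight exhausts the mass of a new point of the support. At the end, the points with no remaining mass form a cover, whose mass is at most $j$ times the total weight.

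**Lemma 4** (a birthday bound): *Let $j$ be a constant. If ${\rm cov}_\mu(G)\ge\delta$ and $\mu$ has support size at most $K$, then $O(K^{1-1/j}/\delta)$ sample-points contain a member of $G$ with probability at least $0.9$.*

**Proof:** Take the foregoing packing, and a sample whose size is Poisson with mean $s$. From the number of occurrences of each $v$ we can split off independent Poisson counters, one of mean $x_A=s\lambda(A)$ for each $A\ni v$. All counters of $A$ are positive with probability at least $(1-e^{-x_A})^j$, and these events are independent for different members $A$.

Let $c=\ln(20j)$. If $x_A\ge c$ for some $A$, then this $A$ is sampled with probability at least $0.95$. Otherwise, $1-e^{-x_A}\ge x_A/(1+c)$ for all $A$, and by convexity the probabilities of the events sum to at least
$$K\cdot\left(\frac{s\delta}{j(1+c)K}\right)^j.$$
This is at least 3 for some $s=O(K^{1-1/j}/\delta)$, and then one of the events occurs with probability at least $0.95$. Finally, the sample size exceeds $20s$ with probability at most $0.05$. ∎

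## 3 The basic idea

By Lemma 4, the cost of catching a violation is governed by the number of points that must be sampled together. The prover can lower this number by declaring that a set $S$ lies in the support. The verifier need not check the declaration, because adding points to its sample can only create more violations. The task is to make every relevant member of $H$ meet $S$, although $S$ may carry almost none of the mass.

### 3.1 The verifier

A *$j$-certificate* is a pair of sets $S\subseteq F$ such that $S$ is free and every member of $H[F]$ has at most $j$ points outside $S$. It *fits* $\mu$ if $S\subseteq{\rm supp}(\mu)$ and $\mu(F)\ge1-\epsilon/100$. On receiving $(S,F)$, the verifier makes three checks.

1. It checks that $(S,F)$ is a $j$-certificate.
2. It takes $O(1/\epsilon)$ sample-points and checks that at most an $\epsilon/8$ fraction of them fall outside $F$.
3. It takes a set $R$ of $O(N^{1-1/j}/\epsilon)$ sample-points and checks that $S\cup R$ is free.

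**Lemma 5** (checking a certificate): *Let $H$ be any $k$-family. If $\mu\in\mathcal D_H$, then every $j$-certificate that fits $\mu$ is accepted with probability at least $0.9$. If $\mu$ is $\epsilon$-far from $\mathcal D_H$, then every message is rejected with probability at least $0.9$.*

**Proof:** In the first case $S\cup R$ lies in the support, so only the second check can fail. By Markov's inequality, it fails with probability at most $0.08$.

In the second case we may assume that $(S,F)$ is a $j$-certificate and that $\mu(V\setminus F)\le\epsilon/4$. Otherwise, one of the first two checks rejects with probability at least $0.9$. The sets in $G=\{A\setminus S:A\in H[F]\}$ are non-empty and have size at most $j$. Any cover of $G$, together with $V\setminus F$, covers $H$. Hence ${\rm cov}_\mu(G)\ge\epsilon/2$. By Lemma 4, with probability at least $0.9$ the set $R$ contains a member of $G$, and then $S\cup R$ is not free. ∎

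### 3.2 The honest prover

The next lemma is the heart of the proof system.

**Lemma 6** (growing a certificate): *Let $H$ be a linear $k$-family and $1\le j<k$. Set $\nu=\nu_{j+1}$ and $b_j=4k^2\nu\ln(2eN/\nu)$. One can assign a set $F(S)$ to every free set $S$ such that the following hold.*

1. *The pair $(S,F(S))$ is a $j$-certificate.*
2. *If $\{v_1,\dots,v_t\}$ is free and $v_i\notin F(\{v_1,\dots,v_{i-1}\})$ for every $i$, then $t\le b_j$.*

**Proof:** Call $U\subseteq V\setminus S$ *admissible for $S$* if it satisfies two conditions.

- Every point of $U$ lies in a member of $H[S\cup U]$.
- Every member of $H[S\cup U]$ has at least $j+1$ points that belong to $U$ and are private in $S\cup U$.

Give $U$ the weight $2^{|U|}$, and let $Z(S)$ be the total weight of the admissible sets. The empty set is admissible, so $Z(S)\ge1$.

Say that $U$ *touches* a point $v\notin S$ if $v$ lies in a member of $H[S\cup U\cup\{v\}]$. In particular, an admissible set touches its own points. Let $\tau_S(v)$ be the fraction of $Z(S)$ that comes from sets touching $v$, and define
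$$F(S)=S\cup\{v\notin S:\tau_S(v)<1/(2k)\}.$$

*Item 1.* Let $A\in H$ have at least $j+1$ points outside $S$. We show that $A\not\subseteq F(S)$.

Suppose that an admissible $U$ touches no point of $A\setminus S$, which implies $U\cap A=\emptyset$. We claim that $H[S\cup U\cup A]=H[S\cup U]\cup\{A\}$. Indeed, any other new member $A'$ would contain some $v\in A\setminus S$. By linearity $A'\cap A=\{v\}$, so $A'\subseteq S\cup U\cup\{v\}$, and $U$ would touch $v$.

It follows that $U\cup(A\setminus S)$ is admissible: the points of $A\setminus S$ are private, and the private points in $U$ remain private. The map $U\mapsto U\cup(A\setminus S)$ is one-to-one and increases the weight, and its images touch $A\setminus S$. Hence at least half of $Z(S)$ comes from sets that touch some point of $A\setminus S$. One of these points therefore has $\tau_S(v)\ge1/(2k)$.

*Item 2.* Let $v\notin S$ be such that $S'=S\cup\{v\}$ is free, and let $U$ be admissible for $S'$. There are two cases.

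- If $v$ lies in no member of $H[S'\cup U]$, then $U$ is admissible for $S$ and does not touch $v$.
- Otherwise, $U\cup\{v\}$ is admissible for $S$, touches $v$, and has twice the weight of $U$.

Summing over $U$ gives
$$Z(S')\le(1-\tau_S(v))\cdot Z(S)+\tfrac12\tau_S(v)\cdot Z(S).$$
So adding a point outside $F(S)$ multiplies $Z$ by at most $1-1/(4k)$, and $t\le4k\ln Z(\emptyset)$ follows.

A set that is admissible for $\emptyset$ is $(j+1)$-loose and is a union of members of $H$. Its size is thus at most $a=\min(k\nu,N)$. Therefore $Z(\emptyset)\le(2eN/a)^a\le(2eN/\nu)^{k\nu}$. ∎

The honest prover scans $m=\lceil1000b_j/\epsilon\rceil$ sample-points, starting with $S=\emptyset$. Whenever the current point is outside $F(S)$, it adds that point to $S$. Let $S_i$ be the set held just before step $i$. The prover sends $(S_i,F(S_i))$ for a uniformly chosen $i\in[m]$. This is a standard conversion of a mistake bound into a sample bound (cf. [18]).

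If $\mu\in\mathcal D_H$, then every $S_i$ lies in the support, and at most $b_j$ points are ever added. The expected number of additions is $\sum_i{\rm E}[\mu(V\setminus F(S_i))]$. So, for a random $i$, the expected mass outside $F(S_i)$ is at most $\epsilon/1000$. The certificate thus fits $\mu$ with probability at least $0.9$.

### 3.3 The lower bound

A prover with a small sample has seen nothing of most parts of a loose set. These parts can be changed without affecting its behavior. We state the argument in a form that also covers forests.

**Lemma 7** (hard instances): *Let $H$ be any $k$-family, let $2\le j\le k$, and let $\epsilon<2^{-j-1}/k$. Suppose that $H[W]$ consists of $D$ groups of $M$ members each, where $D$ exceeds a constant depending on $k$. Suppose that each member has $j-1$ designated private points, and that each group has an additional point, its center, that lies in all members of the group and in no other member of $H[W]$. Then every $(m,s)$-IPP for $\mathcal D_H$ satisfies*
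$$m>D/200\qquad\text{or}\qquad s>\left(D^{j-1}M^{j-2}\right)^{1/j}/400.$$

**Proof:** Assume that both inequalities fail. The *special* points of a member are its designated points and the center of its group. We assign a bit to every point of $W$. Points that are not special get the bit 1. The special points are assigned independently in each group, in one of two ways.

- In a *safe* group, the bits are uniform subject to each member having an odd number of zeros.
- In an *unsafe* group, the bits are uniform subject to each member having an even number of zeros.

Either way, each special bit is uniform. No member of a safe group is all-ones, whereas each member of an unsafe group is all-ones with probability $2^{-(j-1)}$.

A *slot* is a pair $(A,v)$ with $v\in A\in H[W]$, and it is *live* if the bit of $v$ is 1. The distribution $\mu$ outputs the point of a uniformly chosen live slot. A *probe* picks a uniformly random slot and reveals its bit.

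We run the IPP by giving $100m$ probes to the honest prover and $100s$ probes to the verifier. Each party uses its first live probes as its sample. If either party has too few, we count the run as rejecting. Consider two experiments.

*In the first experiment, all groups are safe.* Then the support of $\mu$ is free. By Chebyshev's inequality over the $D$ groups, with probability at least $0.99$ a quarter or more of the slots are live. In that case, by Markov's inequality, each party has too few live probes with probability at most $0.04$. So the verifier accepts with probability at least $2/3-0.09$.

*In the second experiment, the prover's probes are chosen first. The groups that they hit are safe, and all others are unsafe.* At least half of the groups are unsafe. By Chebyshev's inequality, with probability at least $0.99$ there are at least $2^{-j-1}DM$ all-ones members. A cover contains a point of each of them, and there are $kDM$ slots, so ${\rm cov}_\mu(H)\ge2^{-j-1}/k>\epsilon$. Once the bits and the prover's probes are fixed, the prover is merely some strategy. By soundness, the verifier accepts with probability at most $1/3+0.01$.

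Now fix the locations of all probes, and suppose that in no member did the verifier probe all $j$ special points. Consider a group that the prover missed. If its center is unprobed, flip the center's bit. Otherwise, flip one unprobed designated bit in each member. This is a bijection between safe and unsafe assignments that preserves all probed bits. So the two experiments have the same acceptance probability for these locations.

The probability that the verifier probes all special points of some member is at most
$$DM\cdot\frac{100s}{D}\cdot\left(\frac{100s}{DM}\right)^{j-1}\le4^{-j}\le\frac1{16}.$$
This is smaller than the gap between the two experiments, a contradiction. ∎

**Summary.** Combining Sections 3.1 and 3.2, and applying Lemma 7 with $M=1$ to a $(j+1)$-loose set, we see that one parameter governs both bounds.

**Theorem 8** (thresholds for linear families): *Let $H$ be a linear $k$-family, let $1\le j<k$, and let $\nu=\nu_{j+1}$.*

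1. *For every $\epsilon>0$, the property $\mathcal D_H$ has a one-message IPP in which the prover takes $O(\nu\log(2N/\nu)/\epsilon)$ samples and the verifier takes $O(N^{1-1/j}/\epsilon)$ samples.*
2. *Suppose that $\epsilon<2^{-j-2}/k$ and that $\nu$ exceeds a constant depending on $k$. In any IPP in which the prover takes at most $\nu/200$ samples, the verifier takes $\Omega(\nu^{1-1/(j+1)})$ samples.*

For triangles, $\nu_3={\rm RS}(n)$ by definition. Ruzsa and Szemerédi [19] proved that ${\rm RS}(n)=o(n^2)$ and, using Behrend's sets [4], that ${\rm RS}(n)\ge n^{2-o(1)}$.

In contrast, $\nu_2=\Omega(n^2)$. Take a matching with $\lfloor n/4\rfloor$ edges and join all its endpoints to all the other vertices. Each of the resulting $\Omega(n^2)$ triangles has two private edges.

Lemma 4 gives a tester with $O(n^{4/3})$ samples. Using Theorem 8 with $j=1$ and $j=2$, we get the following.

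**Corollary 9** (triangle-freeness): *For every constant $\epsilon\le0.01$ there is a constant $C$ such that, for all large $n$, triangle-freeness satisfies the following.*

1. *If $m\le{\rm RS}(n)/200$, then $\Omega({\rm RS}(n)^{2/3})\le s(m)\le O(n^{4/3})$.*
2. *If $C\cdot{\rm RS}(n)\log(n^2/{\rm RS}(n))\le m\le n^2/C$, then $s(m)=\Theta(n)$.*
3. *If $m\ge Cn^2$, then $s(m)=O(1)$.*

*The range in Item 2 starts at $o(n^2)$, so triangle-freeness has a ds-IPP.*

## 4 Ramifications

Theorem 8 leaves three matters unsettled.

1. Its prover requires a linear family.
2. The complexity of its verifier is stated in terms of the domain size, which may be much larger than the parameters of $H$.
3. For triples, it offers no proof system when the prover has fewer than $\nu_3$ samples.

We address the first for cliques, and resolve the other two for linear 3-families. We then compute the parameters of sum-freeness. From here on, $\epsilon$ is a constant.

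### 4.1 Dispensing with linearity for cliques

Fix $r\ge3$ and let $k=\binom r2$. For $r>3$ the copies of $K_r$ do not form a linear family, but Lemmas 5 and 7 do not use linearity. We rely on two known facts.

- For every $\delta>0$ there is a $q$ such that every $K_r$-free graph on $n$ vertices is, after deleting at most $\delta n^2$ edges, contained in a blow-up of a $K_r$-free graph on at most $q$ vertices. This is a standard consequence of the regularity lemma (cf. [10]).
- There are $n$-vertex graphs with $n^{2-o(1)}$ copies of $K_r$, no two of which share an edge (see, e.g., [15]).

Apply the first fact to the support of $\mu$, obtaining a blow-up $B$. The prover lets $S$ be a set of $m=O(\delta n^2/\epsilon)$ sample-points. Each of the at most $\delta n^2$ deleted edges $v$ contributes $\mu(v)(1-\mu(v))^m\le1/m$ to the expected mass outside $B\cup S$. Hence, with probability at least $0.95$, this mass is at most $\epsilon/200$.

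There are only $2^{O(n)}$ blow-ups of the permitted form. So, with probability at least $0.95$, another $O(n)$ sample-points suffice to find one, $B'$, with $\mu(B'\cup S)\ge1-\epsilon/100$. Since $B'$ is $K_r$-free, the pair $(S,B'\cup S)$ is a $(k-1)$-certificate that fits $\mu$.

Letting $\delta$ tend to zero slowly, and applying Lemma 7 to the graphs of the second fact, we get the following.

**Proposition 10** (clique-freeness): *For every constant $r\ge3$, with $k=\binom r2$, and every small enough constant $\epsilon$, the property of being $K_r$-free has an IPP in which the prover takes $o(n^2)$ samples and the verifier takes $O(n^{2-2/(k-1)})$ samples. Learning this property takes $\Omega(n^2)$ samples, and testing it takes at least $n^{2-2/k-o(1)}$ samples.*

### 4.2 Replacing the domain size by $\nu_2$

Let $H$ be linear. We first bound the number of maximal free sets. Given such a set $I$, apply Lemma 6 with $j=1$, adding points of $I$ to $S$ until $I\subseteq F(S)$. This takes at most $b_1$ steps. The set
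$$\{v\in F(S):S\cup\{v\}\text{ is free}\}$$
is free and contains $I$, so it equals $I$. Hence there are at most $(N+1)^{b_1}=\exp(O(\nu_2\log^2N))$ maximal free sets.

Now let $K$ be at least a large constant times $\nu_2\log^2N$, and let $\mu'$ be the empirical distribution of $K$ sample-points of $\mu$. Note that ${\rm cov}_\mu(H)$ is one minus the largest mass of a maximal free set. By Chernoff bounds and a union bound, for any fixed set $B$, with probability at least $0.99$ we have
$$
\begin{aligned}
{\rm cov}_{\mu'}(H)&\ge{\rm cov}_\mu(H)-\epsilon/10,\\
\mu'(B)&\le\mu(B)+\epsilon/10,\\
\mu'(v)&\le2\mu(v)+O(\log N)/K\quad\text{for all }v.
\end{aligned}\tag{1}
$$

Drawing $s$ points from $\mu'$ exposes at most $s$ of the $K$ independent points. So a sample of $\mu'$ can be coupled to lie inside a sample of $\mu$ of the same size. To show that $S\cup R$ is not free, we may therefore draw $R$ from $\mu'$, whose support size is at most $K$.

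Apply this in the proof of Lemma 5 with $B=V\setminus F$. We still have ${\rm cov}_{\mu'}(G)\ge0.9\epsilon-0.35\epsilon\ge\epsilon/2$, and Lemma 4 applies with support size $K$.

**Summary.** For constant $\epsilon$, the verifier of Theorem 8 needs only $\widetilde O(\nu_2^{1-1/j})$ samples.

### 4.3 Handling provers that are below the threshold

Let $H$ be a linear 3-family and let $1\le m\le\nu_3$. We give an IPP in which the prover takes $\widetilde O(m)$ samples and the verifier takes $\widetilde O(\sqrt{\nu_2}+\sigma(m))$ samples. The prover will supply the heavy points. The next lemma, a weighted removal lemma, handles the light ones. Define
$$p_\mu(U)=\sum_{A\in H[U]}\ \prod_{v\in A}\mu(v).$$

**Lemma 11** (forests are the only obstacle): *For every constant $\delta>0$ there is an $\ell=O(\log^5N)$ such that the following holds for $H$ and $m$ as above. If $\mu(v)\le1/(\ell m)$ for all $v\in U$ and ${\rm cov}_\mu(H[U])\ge\delta$, then $p_\mu(U)\ge1/(\ell\cdot\sigma(m)^3)$.*

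**Proof:** Let $\ell$ be a large constant times $\log^5N$. Write $p=p_\mu(U)>0$, and suppose that $p<1/(\ell\sigma(m)^3)$. Then $p<1/(\ell\nu_3^2)$. Call a point *small* if its mass is at most $\theta=\delta/(216\nu_3)$, and *large* otherwise. All triples below belong to $H[U]$.

*Step 1: the triples with no large point have a cover of mass less than $\delta/3$.* Otherwise, they have a packing $\lambda$ of total weight $\Lambda\ge\delta/9$. Draw $t=4\nu_3$ triples independently from $\lambda/\Lambda$. A draw contains $v$ with probability at most $\mu(v)/\Lambda$. We count two kinds of defects.

- The expected number of intersecting pairs of draws is at most $\frac{t^2}2\cdot\frac{3\theta}\Lambda\le t/4$.
- The expected number of ways in which three distinct draws each contribute one point to a member of $H$ is at most $t^3p/\Lambda^3\le t/4$.

Delete one draw for each defect. For some outcome, at least $2\nu_3$ disjoint triples remain. By linearity, any other member of $H$ inside their union would meet three of them, and this was excluded. Their union is thus 3-loose, contradicting the definition of $\nu_3$.

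*Step 2: the triples with two or more large points have a cover of mass less than $\delta/3$.* Otherwise, they have a packing $\lambda$ of total weight at least $\delta/9$. Each such triple $A$ contributes at least $\theta^2\lambda(A)$ to $p$. So $p\ge\theta^2\delta/9$, contradicting $p<1/(\ell\nu_3^2)$.

*Step 3: building a forest.* Remove both covers from $U$. Every triple in the remaining set $U'$ has exactly one large point, its center. These triples have a packing of total weight at least $\delta/9$.

The masses of the centers fall into $O(\log N)$ dyadic ranges. So there is a $\rho$, with $\theta<\rho\le1/(\ell m)$, such that the set $X$ of centers with mass in $(\rho/2,\rho]$ carries packing weight $\Lambda=\Omega(1/\log N)$. Restrict the packing to triples centered in $X$.

Call two small points of $U'$ *adjacent* if they form a triple with a point of $X$. The sum of $\mu(y)\mu(z)$ over all adjacent pairs is at most $2p/\rho$.

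Draw $t=\lfloor\rho\Lambda^2/(16p)\rfloor$ triples independently from the normalized packing. The bounds on $p$ and $\rho$ give $t\rho\ge1$. Two draws *conflict* if a small point of one is adjacent to a small point of the other. In particular, draws that share a small point conflict.

A given pair of draws conflicts with probability at most $4p/(\rho\Lambda^2)$, so the expected number of conflicts is at most $t/8$. Each center is drawn at most $t\rho/\Lambda$ times in expectation. By Markov's inequality and a Chernoff bound, some outcome has at most $t/2$ conflicts and draws every center $O(t\rho\log N)$ times.

Delete one draw for each conflict, which leaves at least $t/2$ triples. Any member of $H$ inside their union consists of a point of $X$ and an adjacent pair. That pair lies in one surviving draw, so by linearity the member is that draw. Thus the union contains only the surviving triples, and they form disjoint stars.

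Sort the stars into $O(\log N)$ dyadic classes by size, keep the class with the most triples, and trim its stars to a common size. This gives a $(D,M)$-forest with $DM=\Omega(t/\log N)$ and $M=O(t\rho\log N)$. Hence
$$D=\Omega\!\left(\frac1{\rho\log^2N}\right)\ge m\qquad\text{and}\qquad D^2M=\Omega\!\left(\frac1{p\log^5N}\right)>\sigma(m)^3,$$
contradicting the definition of $\sigma(m)$. ∎

**The proof system.** Take $\ell$ from Lemma 11 with $\delta=\epsilon/8$. Let $r$ be a large constant times $\sqrt{\ell m}$. The prover sends the set $S$ of points that appear in a sample of size $10r^2$. The verifier makes two checks.

1. It takes $r$ sample-points and checks that no point outside $S$ appears twice.
2. It takes a set $R$ of $\widetilde O(\sqrt{\nu_2}+\sigma(m))$ sample-points and checks that $S\cup R$ is free.

**Completeness.** The second check always passes. Two given sample-points coincide outside $S$ with probability $\sum_v\mu(v)^2(1-\mu(v))^{10r^2}\le1/(10r^2)$. So the first check fails with probability at most $1/20$.

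**Soundness.** Let $\mu$ be $\epsilon$-far from $\mathcal D_H$, and fix $S$. Let $B=\{v\notin S:\mu(v)>1/(4\ell m)\}$, and note that $|B|<4\ell m$. If $\mu(B)\ge\epsilon/4$, then by the birthday paradox the first check rejects with probability at least $0.9$. So assume that $\mu(B)<\epsilon/4$.

Pass to the distribution $\mu'$ of Section 4.2, with $K$ a large constant times $\ell\nu_2\log^2N$. By (1), we have ${\rm cov}_{\mu'}(H)\ge0.9\epsilon$ and $\mu'(B)\le0.35\epsilon$. Also, $\mu'(v)\le1/(\ell m)$ for all $v\notin S\cup B$. From now on, all masses and samples refer to $\mu'$.

Let $s$ be a large constant times $\ell^{1/3}\sigma(m)$, and let $Q=S\cup\{v:\mu'(v)>1/s\}$. With probability at least $0.99$, the first $O(s\log s)$ points of $R$ include all of $Q\setminus S$. We may thus assume that $Q$ is free, since otherwise the verifier rejects. Define
$$G=\{A\setminus Q:A\in H,\ A\cap Q\ne\emptyset\}\qquad\text{and}\qquad U=V\setminus(B\cup Q).$$
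The set $B$, a cover of $G$ and a cover of $H[U]$ together cover $H$. So one of ${\rm cov}_{\mu'}(G)$ and ${\rm cov}_{\mu'}(H[U])$ is at least $\epsilon/4$.

In the first case, the members of $G$ have size 1 or 2. By Lemma 4, another $O(\sqrt K)$ points contain one of them with probability at least $0.9$, and the verifier rejects.

In the second case, take a sample whose size is Poisson with mean $s$. It contains each $v\in U$ independently, with a probability $q_v\ge s\mu'(v)/2$. For $v\in U$ let
$$w(v)=\sum_{A\in H[U]:\,v\in A}\ \prod_{u\in A\setminus\{v\}}q_u.$$

Suppose that the points with $w(v)\ge4$ have total mass at least $\delta$. Then $O(1)$ additional sample-points include such a $v$ with probability at least $0.99$. By linearity the pairs $A\setminus\{v\}$ are disjoint, so the Poisson sample contains one of them with probability at least $1-e^{-4}$.

Otherwise, remove these points from $U$. The remaining set $U'$ has ${\rm cov}_{\mu'}(H[U'])\ge\delta$. Let $Y$ count the members of $H[U']$ that are contained in the sample. By Lemma 11,
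$${\rm E}[Y]\ge s^3\cdot p_{\mu'}(U')/8\ge1300.$$
Two distinct triples are dependent only if they share a point, and then they share exactly one. Hence
$${\rm Var}[Y]\le\sum_{A\in H[U']}\Big(\prod_{u\in A}q_u\Big)\Big(1+\sum_{v\in A}w(v)\Big)\le13\cdot{\rm E}[Y],$$
and $\Pr[Y=0]\le0.01$ by Chebyshev's inequality.

The Poisson sample has more than $100s$ points with probability at most $0.01$. So in every case the verifier rejects with probability greater than $2/3$.

### 4.4 Computing the parameters of sum-freeness

A *tri-colored sum-free set* in $\mathbb F_2^n$ is a list of triples $(x_i,y_i,z_i)$ such that $x_a+y_b+z_c=0$ if and only if $a=b=c$. The maximum length of such a list is at most $3\cdot2^{hn}$ by [5], and at least $2^{hn-o(n)}$ by [17].

*First, $\nu_2=\Theta(N)$.* Take all vectors whose first bit is 1, together with one non-zero vector $a$ whose first bit is 0. The only forbidden triples in this set are the $2^{n-2}$ triples $\{a,v,v+a\}$, and each has two private points.

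*Second, $N^{h-o(1)}\le\nu_3\le O(N^h)$.* The triples of a 3-loose set form a tri-colored sum-free set. Conversely, take a tri-colored sum-free set in $\mathbb F_2^{n-2}$, and append $01$, $10$ and $11$ to its $x$'s, $y$'s and $z$'s, respectively. Three non-zero tags sum to zero only if they are distinct, so the resulting set is 3-loose.

*Third, $\sigma(1)=O(N^{2h/3})$.* Given a $(D,M)$-forest, let $X$ be the set of centers. From each triple, put one of the other two points in $Y$ and the remaining one in $Z$. The equation $x+y+z=0$ has exactly $DM$ solutions in $X\times Y\times Z$. Now consider the following subsets of $\mathbb F_2^{3n}$:
$$X'=X\times Y\times Z,\qquad Y'=Y\times Z\times X,\qquad Z'=Z\times X\times Y.$$
The equation has $(DM)^3$ solutions in $X'\times Y'\times Z'$. Each element lies in exactly $M$ of them, and two solutions share at most one element.

Keep each element independently with probability $q=(6M)^{-1/2}$. With probability at least $q^3(1-3Mq^2)=q^3/2$, a given solution is kept and meets no other kept solution. The solutions for which this happens form a tri-colored sum-free set. Hence $(DM)^3q^3/2\le3\cdot2^{3hn}$, which gives $D^2M=O(N^{2h})$.

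**Combining the pieces.** For a linear 3-family, define
$$s^*(m)=\begin{cases}\max\{\sqrt{\nu_2},\ \sigma(m)\}&\text{if }m\le\nu_3,\\ \sqrt{\nu_2}&\text{if }\nu_3<m\le\nu_2,\\ 1&\text{if }m>\nu_2.\end{cases}$$

In each range we have an IPP with $\widetilde O(m)$ prover samples and $\widetilde O(s^*(m))$ verifier samples. The first range is covered by Section 4.3, the second by Section 4.2 with $j=2$, and the third by Theorem 8 with $j=1$.

The matching lower bounds come from Lemma 7, applied with $j=2$ and $M=1$ to a 2-loose set, and with $j=3$ to forests. For the complexity of testing, we also use $s(1)\le s(0)\le m+s(m)$ and the fact that a forest with $D=O(1)$ has $D^2M=O(\nu_2)$. This proves our main result.

**Theorem 12** (main result): *For every constant $\epsilon\le0.01$ there are a constant $C$ and an $L={\rm polylog}(N)$ such that the following holds. For every linear 3-family $H$ on $N$ points and every $m\ge1$, the trade-off of $\mathcal D_H$ satisfies*
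$$s(m)\ge s^*(Cm)/C\qquad\text{and}\qquad s(Lm)\le L\cdot s^*(m).$$
*The upper bound is attained by one-message IPPs. In particular, the sample complexity of testing $\mathcal D_H$ equals $\max\{\sqrt{\nu_2},\sigma(1)\}$ up to polylogarithmic factors.*

Substituting the parameters computed above into Theorems 8 and 12 gives the trade-off for sum-freeness.

**Corollary 13** (sum-freeness): *For every constant $\epsilon\le0.01$ there is a constant $C$ such that, for all large $n$, sum-freeness over $\mathbb F_2^n$ satisfies the following, where $\nu_3=N^{h\pm o(1)}$.*

1. *If $m\le\nu_3/200$, then $s(m)=N^{2h/3\pm o(1)}$. This includes the case of testing.*
2. *If $C\nu_3\log(N/\nu_3)\le m\le N/C$, then $s(m)=\Theta(\sqrt N)$.*
3. *If $m\ge CN$, then $s(m)=O(1)$.*

*In particular, sum-freeness has a ds-IPP in which both parties save a polynomial factor.*
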